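# A Square-Root Barrier to Eliminating Sharp Minima with Independent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Oh and Rhee proved that SGD with clipped heavy-tailed noise spends almost all of its time in the widest basins, provided that a certain transition graph is irreducible. We determine how much of this effect any noise distribution can deliver without that hypothesis. Take a one-dimensional landscape whose slopes are independent, and call the widest fraction $p$ of its minima wide. Up to a factor tending to one with the number of minima, SGD spends most of its time at one wide minimum with probability at most $2\sqrt p-p$. This holds for every iid additive noise, clipping threshold and training length, and every learning rate up to the inverse smoothness constant. Under clipping, the total time spent at all wide minima obeys the same bound to leading order as $p\to0$. The constant is exact, and clipped heavy-tailed SGD achieves at least three quarters of it. For symmetric noise and arbitrary properties of a basin, the sharp order is $\sqrt{p\log(e/p)}$. A periodic perturbation breaks the barrier.

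## 1 Introduction

Noise is widely believed to steer stochastic gradient descent (SGD) away from sharp minima. Heavy tails offer one mechanism: they make the escape time from a basin depend on its width rather than its depth (Imkeller & Pavlyukevich, 2008; Şimşekli et al., 2019). Wang, Oh & Rhee (2022), henceforth WOR, showed that clipping can turn this preference into complete selection. When steps are clipped at $b$, leaving a basin of width $r$ takes $\lceil r/b\rceil$ large jumps. As the learning rate vanishes, only the basins that maximize this number retain a positive share of the time. Wang & Rhee (2025; 2026) extend the theory to $\mathbb R^d$ and to state-dependent noise.

These global results assume that the *typical transition graph* is irreducible. This graph joins each minimum to the basins reached by its cheapest escapes. For reducible graphs, WOR (Appendix H) describe the dynamics within each communication class. That leaves open whether the class where SGD ends up contains a wide minimum, and whether a different threshold, a longer run or a better noise would make the hypothesis unnecessary.

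In this paper we show that none of these changes suffices, and we find the exact limit on what they can achieve. Suppose that the left and right half-widths of the basins are independent and uniform on $[1,3/2]$, and that we want one of the widest $0.01\%$ of many minima. With the threshold set at the target width, clipped heavy-tailed SGD can spend about $1.5\%$ of its time there. No iid noise clipped at that threshold can exceed $1.99\%$, however long it runs.

The reason is that a long slope acts as a one-way gate. A wide basin is a pair of gates facing each other. Two facing gates with ordinary basins between them hold the iterates at least as well, and such *traps* are far more common. If a fraction $q$ of slopes is long, wide basins have density $q^2$, while traps have density about $q/2$.

Section 2 states the barrier and the matching constructions. Section 3 shows that it fails when any of three hypotheses is dropped. Appendix A discusses earlier work and scope, and Appendices B–E contain the proofs.

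**Technical Contributions:** 1) We prove non-asymptotic bounds that are uniform over all noise laws. Exit-time asymptotics are unavailable at this generality, so we compare copies of SGD that consume the same noise on different clocks. 2) We construct a symmetric noise that attains the bound for all $p$ at once, and we compute the exact limiting performance of the algorithm of WOR on its single-jump time scale.

## 2 Theoretical results

Fix $\rho\in(0,1/4]$ and $M\ge1$. A *slope* is a $C^2$ function $S$ on an interval $[0,|S|]$ of length $|S|\ge1$ such that

$$S(x)=x^2/2\ \text{ on }[0,\rho],\qquad S'>0\ \text{ on }(0,|S|),\qquad S'(|S|)=0,\qquad S''(|S|)=-1,\qquad |S''|\le M.$$

Let $\mu$ be any probability law on slopes.

**Assumption 1.** The slopes $D_1,U_1,\dots,D_n,U_n$ are iid with law $\mu$. The loss $f$ has critical points $s_0<m_1<s_1<\dots<m_n<s_n$, with $m_j-s_{j-1}=|D_j|$ and $s_j-m_j=|U_j|$. On the basin $\Omega_j=(s_{j-1},s_j)$,

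$$f(m_j-x)-f(m_j)=D_j(x),\qquad f(m_j+x)-f(m_j)=U_j(x).$$

Thus $f$ is $C^2$ with nondegenerate critical points. Following WOR, the *width* of $m_j$ is $\min(|D_j|,|U_j|)$. We use this formula for the two outer basins as well. Let $\varphi_b$ be the projection onto $[-b,b]$, and $\Pi$ the projection onto $[m_1-\rho,m_n+\rho]$. We study their recursion

$$X_{t+1}=\Pi\big(G_{Z_{t+1}}(X_t)\big),\qquad G_z(x)=x-\varphi_b\big(\eta(f'(x)-z)\big).\tag{1}$$

**Assumption 2.** The $Z_t$ are iid and independent of $f$. Moreover $0<\eta\le1/M$ and $0<b\le\infty$.

No moment or tail condition is imposed. The noise law, $\eta$, $b$ and the horizon $N$ may depend on $\mu$ and $n$, but not on the realization of $f$. Both assumptions are in force throughout this section. Write

$$V(E;x)=\frac1N\sum_{t=0}^{N-1}\mathbb P(X_t\in E\mid f,\ X_0=x),\qquad B_j=[m_j-\rho,m_j+\rho],\qquad V_j(x)=V(B_j;x).$$

So $V_j(x)$ is the expected share of time spent at $m_j$ on a given landscape.

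### 2.1 The square-root barrier

Let $\mathcal A$ be a measurable set of slopes with $\mu(\mathcal A)=q\in(0,1)$. Call $j$ *good* if $D_j,U_j\in\mathcal A$. This has probability $p=q^2$. Put

$$\gamma=2q-q^2=2\sqrt p-p.$$

The choice $\mathcal A=\{|S|>w\}$ gives the minima of width greater than $w$, which we call *wide*. Other choices give the deep minima, or those for which the sharpness $\max_{|y|\le1}f(m_j+y)-f(m_j)$ is small.

**Theorem 1.** *Fix any $N\ge1$ and any starting index $i_0$.*

*(i) If $n>2/\gamma$, then*

$$\mathbb P\big(V_j(m_{i_0})>\tfrac12\text{ for some good }j\big)\le\gamma\cdot\frac{n}{n-2/\gamma}.$$

*(ii) Let $b<\infty$ and $\kappa=\lceil b/2+\rho\rceil-1$. If $n>2\kappa+2/\gamma$, then*

$$\mathbb E\sum_{j\text{ good}}V_j(m_{i_0})\le\frac{\gamma}{(1-\gamma)^{\kappa}}\cdot\frac{n}{n-2\kappa-2/\gamma}.$$

The proof is in Appendix B. As $n\to\infty$, the bound in (ii) becomes $\gamma$ for $b\le3/2$. It becomes $(2+o(1))\sqrt p$ whenever $p\to0$ and $b=o(p^{-1/2})$. Moreover, if $|S|$ has no atoms, taking $p=(\log n)/n$ in (i) shows that SGD spends most of its time at the widest minimum with probability at most $(2+o(1))\sqrt{(\log n)/n}$.

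For symmetric noise, the barrier does not depend on what we mean by a good basin.

**Theorem 2.** *Suppose that $Z_1$ is symmetric. Let $\mathcal W$ be any measurable set of pairs of slopes, with $(\mu\otimes\mu)(\mathcal W)=p>0$. For all $n$ and $N$,*

$$\mathbb P\big(\exists j:\ (D_j,U_j)\in\mathcal W,\ V_j(m_1)>\tfrac12,\ V_j(m_n)>\tfrac12\big)\le4\pi\sqrt{p\log(e/p)}.$$

In particular, this bounds the probability that SGD selects a basin in $\mathcal W$ regardless of initialization. The proof is in Appendix C.

### 2.2 Attaining the barrier

In this subsection $|S|$ has no atoms. The *rank* $u(S)=\mu\{\tilde S:|\tilde S|>|S|\}$ is then uniform on $(0,1)$, and long slopes have small rank.

**Theorem 3.** *Fix $\eta\le1/M$ and $b\ge\operatorname{ess\,sup}|S|$, possibly infinite. For each $n$ there are a symmetric, mean-zero noise law and a horizon $N$ such that, as $n\to\infty$:*

*(i) with probability tending to one, some index $j^*$ satisfies $V_{j^*}(m_i)\ge1-1/n$ for every $i$;*

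*(ii) the ranks $u(D_{j^*})$ and $u(U_{j^*})$ converge jointly in law to independent variables with distribution function $\sqrt{2u-u^2}$.*

The noise consists of rare kicks with doubly exponential tails. For every $w$, the selected minimum is wide with limiting probability $2q-q^2$. So Theorem 1(i) is sharp for every atomless length law, and Theorem 1(ii) is sharp for lengths in $[1,3/2]$ and $b=3/2$.

The logarithm in Theorem 2 is also necessary. Take $\mathcal W=\{u(D)u(U)\le\varepsilon\}$, so that $p=\varepsilon\log(e/\varepsilon)$. Since $\sqrt{2u-u^2}\ge\sqrt u$, each limiting rank is stochastically smaller than the square of a uniform variable. The limiting probability of selecting $\mathcal W$ is therefore at least

$$\sqrt\varepsilon\,\log(e/\sqrt\varepsilon)\ \ge\ \tfrac12\sqrt{p\log(e/p)}.$$

Next we evaluate the algorithm of WOR under their noise assumption.

**Theorem 4.** *Suppose that $\mathbb EZ_1=0$, that $H(x)=\mathbb P(|Z_1|>x)$ is regularly varying with index $-\alpha<-1$, and that $\mathbb P(Z_1>x)/H(x)\to c_+\in(0,1)$. Let $b=w$, $q=\mu(|S|>w)\in(0,1)$ and $N=\lceil\tau/H(1/\eta)\rceil$. Then*

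$$\lim_{n\to\infty}\lim_{\tau\to\infty}\lim_{\eta\to0}\ \mathbb E\sum_{j\text{ wide}}V_j(m_{\lceil n/2\rceil})=2q-\frac q{2-q}\ \ge\ \frac34\gamma.$$

Clipped heavy tails thus raise the share of rare wide minima from $p$ to about $\frac32\sqrt p$, in time polynomial in $1/\eta$. In the regime $b\sqrt p\to0$, no other noise or horizon improves on this by more than a factor $4/3+o(1)$. Theorems 3 and 4 are proved in Appendix D.

### 2.3 $\mathbb R^d$ extension

Let $F(x)=\sum_{k=1}^df_k(x_k)$, where the $f_k$ are independent copies of $f$. Run (1) in each coordinate, from a minimum with prescribed indices. The noise vectors are iid, but their coordinates may be arbitrarily dependent. The basins of $F$ are boxes, and a minimum lies farther than $w$ from the boundary of its basin with probability $p=q^{2d}$.

**Corollary 5.** *For $n>2/\gamma$, the probability that SGD spends an expected share above $1/2$ within sup-distance $\rho$ of one such minimum is at most $\big(\gamma n/(n-2/\gamma)\big)^d$. If $|S|$ has no atoms, the limit $(2q-q^2)^d$ is attained as $n\to\infty$.*

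## 3 Which hypotheses matter: an ablation study

Independence of the two sides of a basin is essential. If $D_j=U_j$ for all $j$, the typical transition graph is irreducible (WOR, Appendix B), and their theorem eliminates the narrow basins. The next result shows that the hypotheses on the noise are essential too.

**Proposition 6.** *Let $|S|$ have an atomless law on $[1,3/2]$, let $q=\mu(|S|>w)\in(0,1)$, and fix $\eta\le1/M$ and $\zeta>0$. The following hold for all large $n$.*

*(i) With $b=5$, there are a deterministic periodic sequence $(Z_t)$ and a horizon $N$, neither depending on $f$, such that $\mathbb E\sum_{j\text{ wide}}V_j(m_1)\ge1-\zeta$.*

*(ii) With $b=\infty$, there are an asymmetric iid noise and a horizon $N$ such that, with probability at least $1-\zeta$, some $j$ with $|D_j|>w$ has $V_j(m_i)\ge1-\zeta$ for every $i$.*

In the setting of (i), every iid noise achieves at most $\gamma/(1-\gamma)^2+o(1)$. Ordering the perturbations in time therefore gains an unbounded factor as $q\to0$. Part (ii) shows that Theorem 2 needs symmetry.

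## A Existing analyses and scope

WOR, Wang & Rhee (2025) and Azizian et al. (2024) identify the minima preferred by a given class of noise as $\eta\to0$. We know of no earlier bound on the selection of wide minima that is uniform over noise laws.

Shirokoff & Zaleski (2024) treat SGD on separable losses as an iteration of monotone maps, and show that it can abandon a global minimum. We use the same monotonicity. Directed motion produced by non-Gaussian noise on asymmetric slopes is familiar from ratchets (Łuczka et al., 1995). A nearest-neighbour walk in a random environment localizes near a minimum of a random-walk potential (Sinai, 1982; Golosov, 1984). There the exponent $1/2$ reflects the theorem of Sparre Andersen (1954), and our construction in Theorem 3 follows this picture. The upper bounds need a different argument, since (1) is in general irreversible and can jump over many basins. Orvieto et al. (2022) showed that temporally correlated perturbations can favour flat regions, through a local Hessian penalty. The mechanism in Proposition 6(i) is different.

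Our results concern additive noise, and minima that differ outside a common quadratic cap. We make no claim about state-dependent noise, nonseparable landscapes, or clipping the whole update in Euclidean norm when $d>1$. For unclipped noise we bound the selection of a single minimum. We do not bound the total time spread over many wide minima in that case.

## B Proof of Theorem 1

Put $\lambda=(1-q)^2=1-\gamma$. For $i\le j$, call $[i,j]$ a *trap* if $D_i,U_j\in\mathcal A$ and none of the $2(j-i)$ slopes between $m_i$ and $m_j$ lies in $\mathcal A$. This has probability $q^2\lambda^{j-i}$. Distinct traps are disjoint sets of indices, and $[j,j]$ is a trap exactly when $j$ is good.

By *SGD on an interval* we mean (1) with $\Pi$ replaced by the projection onto that interval, which is also applied to the starting point. Call $j$ *left-stable from $x$* if SGD on $[m_1-\rho,m_j+\rho]$, started from $x$, spends an expected share above $1/2$ of its first $N$ iterates in $B_j$. Define *right-stable* in the same way with $[m_j-\rho,m_n+\rho]$.

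Fix indices $i_-\le i_+$ and set

$$L_j=\mathbb P(D_j\in\mathcal A,\ j\text{ left-stable from }m_{i_-}),\qquad R_j=\mathbb P(U_j\in\mathcal A,\ j\text{ right-stable from }m_{i_+}).$$

By translation invariance, the first event depends only on slopes to the left of $m_j$, and the second only on slopes to its right. The theorem follows from two lemmas.

**Lemma B.1.** *For any $b\le\infty$ and any $q\in(0,1]$:*

*(a) If $V_j(x)>1/2$, then $j$ is left-stable and right-stable from $x$.*

*(b) $L_j$ is nonincreasing and $R_j$ is nondecreasing in $j$.*

*(c) $\sum_{i\le j}\lambda^{j-i}L_iR_j\le1$.*

**Lemma B.2.** *Let $a_j=\mathbb E[V_j(m_{i_0});\ j\text{ good}]$. If $k=0$ or $2k\ge b+2\rho$, then for $1\le i\le n-k$,*

$$\mathbb E\big[V([m_i-\rho,m_{i+k}+\rho];m_{i_0});\ [i,i+k]\text{ is a trap}\big]\ge\lambda^k\max(a_i,a_{i+k}).$$

*Proof of Theorem 1.* In both parts we obtain numbers $a_j\ge0$ such that

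$$\sum_{k=0\text{ or }k>\kappa}\lambda^k\sum_{i=1}^{n-k}\max(a_i,a_{i+k})\le1.\tag{2}$$

For (i), take $i_-=i_+=i_0$, $a_j=L_jR_j$ and $\kappa=0$. By Lemma B.1(a) and independence, the probability in question is at most $\sum_ja_j$. By (b), $L_iR_{i+k}\ge\max(a_i,a_{i+k})$, so (c) gives (2). For (ii), sum the inequalities of Lemma B.2. The intervals belonging to distinct traps are disjoint, so their shares of time add up to at most one.

Let $A=\sum_ja_j$. For $1\le k\le n$ there are $\lfloor n/k\rfloor\ge n/(2k)$ disjoint blocks of $k$ consecutive indices. One of them, say $\{c+1,\dots,c+k\}$, has total weight at most $2kA/n$. Bound the maximum in (2) below by $a_i$ for $i\le c$, and by $a_{i+k}$ for $i>c$. This collects every index outside the block, so the inner sum is at least $A(1-2k/n)_+$. The same bound is trivial for $k=0$ and $k>n$.

The sequence $\lambda^k(1-2k/n)_+$ is nonincreasing, so we may replace its term $k=0$ by its term $k=\kappa$. Hence

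$$1\ge A\sum_{k\ge\kappa}\lambda^k\Big(1-\frac{2k}n\Big)=A\,\frac{\lambda^\kappa}{\gamma}\Big(1-\frac{2\kappa+2\lambda/\gamma}{n}\Big).$$

Since $\lambda\le1$, both bounds follow. ∎

### B.1 Proofs of Lemmas B.1 and B.2

We use two facts. First, $G_z(x)$ is the median of $x-b$, $x-\eta f'(x)+\eta z$ and $x+b$. It is nondecreasing in $x$ because $\eta f''\le1$. Consequently, for a fixed noise sequence, SGD on an interval is nondecreasing in its starting point and in both endpoints. We call this *monotonicity*.

Second, suppose that we select terms of $Z_1,\dots,Z_N$, deciding on each from the earlier terms only, and then append fresh copies. The resulting sequence is iid with the same law. This is Doob's optional skipping theorem. A chain driven by the selected terms is thus a copy of SGD on its own clock.

*Proof of Lemma B.1.* (a) Let $c=m_j-\rho$, let $X$ be the original chain, and let $Y$ be SGD on $[c,m_n+\rho]$. When $X\ge c$, move both with the same noise. When $X<c$, move only $X$.

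The relation $Y\le\max(X,c)$ holds initially. A joint move preserves it because $G_z$ is nondecreasing. If only $X$ moves, the relation forces $Y=c$, so it persists. Whenever $X\in B_j$, therefore, $Y$ lies in $B_j$ and takes a step. The clock of $Y$ never runs ahead of that of $X$. So $Y$ visits $B_j$ at least as often in its first $N$ iterates as $X$ does. This gives right-stability, and left-stability follows by reflection.

(b) Let $j<j'$. Couple two landscapes so that the slopes to the right of $m_{j'}$ in the second are the initial slopes to the right of $m_j$ in the first. Translate both minima to $0$. The chain testing $j'$ has a smaller right endpoint and starts no farther to the right. By monotonicity, it lies in $[-\rho,\rho]$ whenever the chain testing $j$ does. Thus $R_j\le R_{j'}$. The claim for $L_j$ follows by reflection.

(c) Suppose that $i$ is left-stable from $m_{i_-}$ and $j$ is right-stable from $m_{i_+}$. By monotonicity, the original chain started at $m_{i_-}$ lies between the two testing chains. Hence

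$$V([m_i-\rho,\infty);m_{i_-})>\tfrac12,\qquad V((-\infty,m_j+\rho];m_{i_-})>\tfrac12.$$

These half-lines must intersect, so $i\le j$. Since traps are disjoint, at most one trap has a left-stable left end and a right-stable right end. By independence, $[i,j]$ is such a trap with probability $L_i\lambda^{j-i}R_j$. Summing proves (c). ∎

*Proof of Lemma B.2.* The case $k=0$ is an identity. For $k\ge1$ it suffices to prove the bound with $a_i$. The bound with $a_{i+k}$ then follows by reflecting the landscape, the noise and the starting index.

Sample $f$ conditionally on $i$ being good. Insert $2k$ independent slopes of law $\mu(\,\cdot\mid\mathcal A^c)$ between $D_i$ and $U_i$, and delete the last $2k$ slopes. The resulting landscape $\tilde f$ has the law of Assumption 1 conditioned on $[i,i+k]$ being a trap. The two conditioning events have probabilities $q^2$ and $q^2\lambda^k$.

Translate so that $m_i=\tilde m_i=0$, and put $\Delta=\tilde m_{i+k}\ge2k\ge b+2\rho$. Let $X$ and $Y$ be SGD on $f$ and $\tilde f$, each started at its own $i_0$-th minimum. It suffices to couple them so that, among their first $N$ iterates, $Y$ visits $[-\rho,\Delta+\rho]$ at least as often as $X$ visits $[-\rho,\rho]$.

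The two domains are $[c,d]$ and $[c,\tilde d]$, where $c\le-\rho$ and $\Delta+\rho\le\tilde d\le d+\Delta$. The update maps satisfy

$$\tilde G_z(y)=G_z(y)\quad(y\le\rho),\qquad \tilde G_z(y)=G_z(y-\Delta)+\Delta\quad(y\ge\Delta-\rho).$$

Call a pair $(x,y)$ *matched* if

$$\min(x,\rho)\le y\le\max(x,-\rho)+\Delta.\tag{3}$$

The initial pair is matched. Indeed, $Y_0=X_0$ if $i_0\le i$, and $2\le Y_0\le X_0+\Delta$ otherwise.

From a matched pair with $y\in[\rho,\Delta-\rho]$ and $|x|>\rho$, move only $X$. Such a $y$ is matched with every $x$. In all other cases, move both chains with the same noise $z$. At least one of the following then applies.

- If $|x|\le\rho$, then $x\le y\le x+\Delta$. Hence $G_z(x)=\tilde G_z(x)\le\tilde G_z(y)\le\tilde G_z(x+\Delta)=G_z(x)+\Delta$.
- If $y<\rho$, then $x\le y$. Hence $G_z(x)\le\tilde G_z(y)\le\rho+b\le\Delta-\rho$.
- If $y>\Delta-\rho$, then $y-\Delta\le x$. Hence $\rho\le\Delta-\rho-b\le\tilde G_z(y)\le G_z(x)+\Delta$.

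In each case $(G_z(x),\tilde G_z(y))$ is matched. The projections also preserve (3), because

$$\tilde\Pi\big(\min(x,\rho)\big)=\min(\Pi x,\rho),\qquad \tilde\Pi\big(\max(x,-\rho)+\Delta\big)\le\max(\Pi x,-\rho)+\Delta.$$

So the pair stays matched. Whenever $X\in[-\rho,\rho]$, the chain $Y$ lies in $[-\rho,\Delta+\rho]$ and takes a step. Its clock never runs ahead of that of $X$, which gives the required comparison. ∎

## C Proof of Theorem 2

Take $i_-=1$ and $i_+=n$, and define

$$h_k(S)=\mathbb P(k\text{ is left-stable from }m_1\mid D_k=S).$$

This function does not depend on $n$. Since the noise is symmetric, $j$ is right-stable from $m_n$ with conditional probability $h_{n+1-j}(S)$ given $U_j=S$. By Lemma B.1(a) and independence, the probability in the theorem is at most

$$\sum_{j=1}^n\int_{\mathcal W}h_j(D)\,h_{n+1-j}(U)\,\mu(dD)\,\mu(dU).\tag{4}$$

We first show that every measurable $\mathcal A$ with $\mu(\mathcal A)=q>0$ satisfies

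$$L_k=\int_{\mathcal A}h_k\,d\mu\le2\sqrt{q/k}.\tag{5}$$

If $k\gamma<2$, then $L_k\le q\le\sqrt{2q/k}$. Otherwise, apply Lemma B.1 to a landscape with $k$ basins. There $L_i\ge L_k$ and $R_j=L_{k+1-j}\ge L_k$, so

$$1\ge L_k^2\sum_{r\ge0}(k-r)\lambda^r=L_k^2\Big(\frac k\gamma-\frac\lambda{\gamma^2}\Big)\ge L_k^2\,\frac k{2\gamma}.$$

As $\gamma\le2q$, this proves (5).

Let $g_k=\sqrt k\,h_k$, and let $\xi,\xi'$ be independent and uniform on $(0,1)$. Applying (5) to $\mathcal A=\{g_k>t\}$ gives, for every $t\ge0$,

$$\int(g_k-t)_+\,d\mu\le\int_0^{\mu(\mathcal A)}(u^{-1/2}-t)\,du\le\mathbb E(\xi^{-1/2}-t)_+.$$

Apply this in each variable in turn. For $s\ge1$ we have $\mathbb P((\xi\xi')^{-1/2}>s)=s^{-2}(1+2\log s)$. So for $t\ge1$,

$$\int_{\mathcal W}g_k(D)g_l(U)\,\mu(dD)\,\mu(dU)\le tp+\mathbb E\big((\xi\xi')^{-1/2}-t\big)_+=tp+\frac{3+2\log t}{t}.$$

Put $\Lambda=\log(e/p)\ge1$ and $t=\sqrt{\Lambda/p}$. Then $3+2\log t\le3\Lambda$, so the right side is at most $4\sqrt{p\Lambda}$. Finally, convexity gives

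$$\sum_{j=1}^n\frac1{\sqrt{j(n+1-j)}}\le\int_0^{n+1}\frac{dx}{\sqrt{x(n+1-x)}}=\pi.$$

Hence (4) is at most $4\pi\sqrt{p\Lambda}$. ∎

## D Proofs for Section 2.2

Given a measure $\nu$ on $\mathbb R$, the *basin chain* $J$ is the continuous-time chain on $\{1,\dots,n\}$ with rates

$$Q(i,j)=\nu\{z:\Pi(m_i+\varphi_b(z))\in\Omega_j\},\qquad j\ne i.$$

Call $f$ *generic* if, for each $i$, the set of $z$ for which $m_i+\varphi_b(z)$ is a local maximum is $\nu$-null. Since lengths have no atoms, Fubini's theorem shows that $f$ is almost surely generic for each $\nu$ used below.

**Lemma D.1.** *Fix a generic $f$, and let $X_0=m_i$ and $J_0=i$.*

*(a) Fix $\eta$. Let $\eta Z_t$ be zero with probability $1-\varepsilon$, and otherwise a kick with probability law $\nu$. Then $X_{\lfloor\tau/\varepsilon\rfloor}\Rightarrow m_{J_\tau}$ as $\varepsilon\to0$, for each $\tau>0$.*

*(b) For the noise of Theorem 4, $X_{\lfloor\tau/H(1/\eta)\rfloor}\Rightarrow m_{J_\tau}$ as $\eta\to0$, for each $\tau>0$. Here $\nu(dz)=\alpha c_\pm|z|^{-\alpha-1}dz$ for $\pm z>0$, with $c_-=1-c_+$.*

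These are standard separations of time scales, and we verify them in Section D.3. By bounded convergence, on the corresponding horizon $V_j(m_i)$ tends to $\tau^{-1}\int_0^\tau\mathbb P_i(J_t=j)\,dt$.

### D.1 Proof of Theorem 3

**The noise.** For $T\ge1$, let $\nu$ be the law of a symmetric variable $K$ with

$$\mathbb P(|K|>y)=\bar F(y)=\exp(-e^{Ty}),\qquad y\ge0.$$

We have $\bar F(y+1)\le\bar F(y)/2$. Also, a product of numbers that are at least $2$ is at least their sum. Since $b>|U_i|$ almost surely, these facts give

$$Q(i,i+1)\ge\tfrac14\bar F(|U_i|),\qquad Q(i,j)\le\prod_{k=i}^{j-1}\bar F(|U_k|)\quad(j>i).$$

Leftward rates satisfy the same bounds with the $D_k$.

The Markov chain tree formula (Freidlin & Wentzell, 1984, Chapter 6) applies to this irreducible chain. It states that the stationary mass of $j$ is proportional to the sum, over spanning trees directed toward $j$, of the product of the edge rates. Each such tree crosses each of $s_1,\dots,s_{n-1}$ in the direction of $j$. Using the nearest-neighbour tree for the lower bound, the sum lies between $4^{-n}e^{-C_j}$ and $n^ne^{-C_j}$, where

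$$C_j=\sum_{k<j}e^{T|U_k|}+\sum_{k>j}e^{T|D_k|}.$$

Call $j$ *dominant* if, for every $i\ne j$, the longest slope between $m_i$ and $m_j$ descends toward $m_j$. At most one index is dominant. For a dominant $j$ and $i\neq j$, we have $C_i-C_j\to\infty$ as $T\to\infty$. So its stationary mass tends to one.

Now fix $n$ and use Lemma D.1(a) with $N=\lceil\tau/\varepsilon\rceil$. Choose $T$ large, then $\tau$ large, then $\varepsilon$ small. Outside a set of landscapes of probability at most $1/n$, a dominant index $j$ then satisfies $V_j(m_i)\ge1-1/n$ for all $i$.

**The dominant basin.** Fix $2\le j\le n-1$ and condition on $u(U_j)=u$. Scan the pairs $(U_k,D_{k+1})$ for $k=j,\dots,n-1$. Call a pair a *record* if it contains a slope longer than all slopes in earlier pairs. The dominance condition holds for all $i>j$ exactly when $U_k$ is the longer slope in every record pair.

The first pair passes with probability $1-u$. Later records can only occur among pairs containing a slope longer than $U_j$. The number $\ell$ of those pairs is binomial with parameters $n-j-1$ and $v=2u-u^2$. By the classical independence of record indicators, the $r$-th of them is a record with probability $1/r$, independently over $r$. Their orientations are independent fair signs. Given $\ell$, they all pass with probability

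$$\prod_{r=1}^{\ell}\Big(1-\frac1{2r}\Big)\ge\frac1{\sqrt{\pi(\ell+1)}},$$

by Wallis's inequality. By Jensen's inequality, the condition to the right of $j$ holds with probability at least $(1-u)/\sqrt{\pi((n-j)v+1)}$.

The left side is independent and analogous, with $u'=u(D_j)$ and $v'=2u'-u'^2$. For a Borel set $E\subset(0,1)^2$, the probability of a dominant index with $(u',u)\in E$ is therefore at least

$$\int_E\sum_{j=2}^{n-1}\frac{(1-u')(1-u)}{\pi\sqrt{(jv'+1)((n-j)v+1)}}\,du'\,du.$$

By Fatou's lemma and $\int_0^1(x(1-x))^{-1/2}dx=\pi$, its lower limit is at least

$$\int_E\psi(u')\psi(u)\,du'\,du,\qquad \psi(u)=\frac{1-u}{\sqrt{2u-u^2}}=\frac{d}{du}\sqrt{2u-u^2}.$$

This density has total mass one. Applying the bound to $E$ and to its complement turns it into a limit. Thus a dominant index exists with probability tending to one, and its ranks have the stated limit law. ∎

### D.2 Proof of Theorem 4

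Take $\mathcal A=\{|S|>w\}$ and the basin chain of Lemma D.1(b). Its jumps have length at most $w$. It can therefore cross $s_k$ to the right only if $U_k\notin\mathcal A$, and in that case $Q(k,k+1)>0$ almost surely. The same holds for leftward crossings and $D_{k+1}$.

Wide basins are absorbing states of $J$. So the two inner limits in the theorem give the probability that $J$ is absorbed at a wide basin.

The chain stays between the nearest $D_i\in\mathcal A$ to the left of its starting minimum and the nearest $U_j\in\mathcal A$ to the right. As $n\to\infty$, we may thus use a two-sided infinite sequence of slopes and start at index $0$.

The closed communication classes are exactly the traps. Each trap is clearly such a class. Conversely, a closed class has outer slopes in $\mathcal A$. Every local maximum between its ends is crossed in both directions, so the slopes between its ends are not in $\mathcal A$. Hence $J$ almost surely ends in a trap.

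The index $0$ is wide with probability $q^2$. It belongs to a trap with probability

$$\sum_{k\ge0}(k+1)q^2\lambda^k=q^2/\gamma^2.$$

For $i>0$, the chain ends in $[i,i+k]$ exactly when this interval is a trap and the chain ever crosses $s_{i-1}$. Indeed, a jump of length at most $w<|D_i|$ across $s_{i-1}$ lands in $\Omega_i$. The probability of ever crossing $s_{i-1}$ depends only on slopes to its left. So the probability of ending in $[i,i+k]$ is $\lambda^k$ times a quantity not depending on $k$. The same holds for traps to the left of $0$.

Conditionally on $0$ lying in no trap, the final trap is therefore a single basin with probability $1-\lambda=\gamma$. The required limit is

$$q^2+\gamma\Big(1-\frac{q^2}{\gamma^2}\Big)=2q-\frac q{2-q}.$$

Its ratio to $\gamma$ is $1-\big(\frac{1-q}{2-q}\big)^2\ge\frac34$. ∎

### D.3 Proof of Lemma D.1

(a) The map $G_0$ is continuous and nondecreasing. It fixes the critical points and moves every other point of $\Omega_j$ toward $m_j$. Its iterates therefore converge to $m_j$, uniformly on compact subsets of $\Omega_j$.

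The rescaled kick times converge to a Poisson process of rate one. In particular, the numbers of quiet steps between kicks, and between the last kick and time $\tau/\varepsilon$, diverge in probability. A kick $z$ applied near $m_i$ lands near $\Pi(m_i+\varphi_b(z))$, which is almost surely not a local maximum. Induction on the kicks proves the claim.

(b) Fix a small $\epsilon>0$. Let $c>0$ be the minimum of $|f'|$ over points of the domain at distance at least $\epsilon$ from all critical points. We use Lemma G.12 of WOR. It states that, for $\beta\in(1,\min(\alpha,2))$, any $\epsilon,A>0$, and all sufficiently small $\delta>0$,

$$\mathbb P\Big(\max_{k\le\lceil\eta^{-\beta}\rceil}\Big|\sum_{t\le k}\eta Z_t\mathbf 1\{\eta|Z_t|\le\delta\}\Big|>\epsilon\Big)=o(\eta^A).$$

Take $A=\alpha+1$ and $\delta<\epsilon/2$. Call a step *big* if $\eta|Z_t|>\delta$, and *small* otherwise. Apply a union bound over all starting times up to $\tau/H(1/\eta)$. With probability tending to one, the sum of $\eta Z_t$ over every run of $k$ small steps has absolute value at most $\epsilon(1+k\eta^\beta)\le\epsilon+c\eta k/2$.

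For small $\eta$, small steps are shorter than $\epsilon$ and are not clipped. While the iterate stays at least $\epsilon$ from the critical points, $k$ such steps bring it closer to its minimum by at least $c\eta k/2-\epsilon$. The projection only helps. So an iterate starting at least $3\epsilon$ from the local maxima remains in its basin and comes within $\epsilon$ of the minimum in $O(1/\eta)$ small steps. It then stays within $3\epsilon$ of that minimum until the next big step.

By regular variation, the pairs $(tH(1/\eta),\eta Z_t)$ of big steps converge to a Poisson process with intensity $dt\,\nu(dz)$ on $\{|z|>\delta\}$. Since $H(1/\eta)/\eta\to0$, with probability tending to one no relaxation period contains another big step or the observation time.

A big step from within $3\epsilon$ of $m_i$ lands within $4\epsilon$ of $\Pi(m_i+\varphi_b(\eta Z_t))$. Thus SGD follows the basin chain unless one of these points is within $7\epsilon$ of a local maximum. By genericity, the upper limit of the probability of this exception tends to zero with $\epsilon$. ∎

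## E Proofs for Sections 2.3 and 3

*Proof of Corollary 5.* Each coordinate satisfies Assumption 2. If the share of time near a minimum of $F$ exceeds $1/2$, so does the share of each coordinate near its own minimum. For coordinate $k$, the existence of such a wide minimum is an event determined by $f_k$. These $d$ events are independent, so the bounds of Theorem 1(i) multiply. For sharpness, use the noise of Theorem 3 in every coordinate. By a union bound, the joint share is at least $1-d/n$ with probability tending to one. ∎

*Proof of Proposition 6.* (i) Let $\bar\ell=\operatorname{ess\,sup}|S|$ and $a=2\bar\ell+w\in(3,9/2)$. Let the sequence $\eta Z_t$ repeat the following block: one kick $-2$, then $L$ zeros, then one kick $+a$, then $L^2$ zeros.

Suppose first that the iterate relaxes completely after each kick. The kick $-2$ takes basin $i$ to basin $\max(i-1,1)$, because all lengths lie in $[1,3/2]$. One block therefore acts on indices by a nondecreasing map $\Phi$ with $\Phi(i)\ge i$ and $\Phi(1)\ge2$. For $2\le i\le n-1$, almost surely,

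$$\Phi(i)=i\iff|U_{i-1}|+|D_i|+|U_i|>a.$$

This inequality forces all three lengths to exceed $w$, so such a basin is wide. It has positive probability because $a<3\bar\ell$. By independence of disjoint triples, it holds for some $i$ with probability tending to one as $n\to\infty$. Since $\Phi$ is nondecreasing, the orbit of $1$ reaches the first fixed point and stays there.

For almost every $f$, neither kick takes a minimum exactly to a local maximum. So there are $\epsilon\in(0,\rho)$ and $L_0$, depending on $f$, with the following property. After either kick is applied within $\epsilon$ of a minimum, the iterate is within $\epsilon$ of the predicted minimum from the $L_0$-th quiet step onward.

For $L\ge L_0$, SGD therefore follows $\Phi$ in every block. Its long-run share at the fixed point is at least $(L^2-L_0)/(L^2+L+2)$. Choose $L$ and then $N$ large, and apply bounded convergence.

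(ii) Use Lemma D.1(a) with $\nu=(1-\theta)\delta_{-w}+\theta\delta_{3n}$. The kick $3n$ sends the basin chain to $n$. The kick $-w$ moves it from $i\ge2$ to $i-1$ if $|D_i|<w$, and leaves it in place otherwise.

With probability $1-(1-q)^n$ there is a largest $j$ with $|D_j|>w$. Once a kick $3n$ has occurred, the chain is at $j$ whenever the last $n$ kicks were all $-w$. So the long-run mass of $j$ is at least $(1-\theta)^n$, from every start. Choose $\theta$ small, then $\tau$ large, then $\varepsilon$ small. ∎
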